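\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PXi}{\mathbf{P}_{\Xi}}
\newcommand{\Pa}{\mathbf{P}_{\!\mathcal{A}}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{A Short Proof that Strictly Pseudogradient Methods are
Semiglobally, Practically, Asymptotically Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kvaternik showed that iterative methods whose search directions are
\emph{semiglobally, practically, strictly pseudogradient} (SPSP) are
semiglobally, practically, asymptotically stable, in two geometric settings and
under any one of three regularity conditions. We give one short, self-contained
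proof for all six cases. It rests on a one-step inequality, which follows from
the Bolzano--Weierstrass theorem and the mean value theorem. Iterating this
inequality gives stability and attractivity together. We also give a direct
proof that small errors preserve the SPSP property.
\end{abstract}

\begin{keyword}
iterative methods \sep pseudogradient \sep practical stability \sep
Lyapunov functions \sep robustness
\end{keyword}

\end{frontmatter}

\section{Introduction}

This note concerns the iteration
\begin{equation}\label{eq:it}
y^+=\PXi[y-\alpha s],\qquad y\in\Xi,\quad s\in\Psi(y).
\end{equation}
Here $\Xi\subseteq\R^n$ is closed and convex, $\PXi$ is the Euclidean projection
onto it, $\alpha>0$ is a constant gain, and $\Psi(y)\subseteq\R^n$ is the
nonempty set of search directions available at $y$.

Kvaternik \cite{K17} calls $\Psi$ \emph{semiglobally, practically, strictly
pseudogradient} (SPSP) when, roughly, its elements make an acute angle with the
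gradient of a function $V$ outside a neighborhood of a compact set $\A$. The
main result of that paper, stated there as Theorems 4.1--4.3, is that $\A$ is
then \emph{semiglobally, practically, asymptotically stable} (SPAS), given
suitable conditions on $V$, $\Xi$ and $\Psi$.

The original proof uses two second-order descent lemmas, a lemma on the
containment of sublevel sets, and a lemma on quadratic underestimation. With
these it checks the hypotheses of a general Lyapunov theorem three times, once
for each regularity condition on $\Psi$. The Lyapunov theorem is treated in a
second paper \cite{K19}, through three constructions of nested balls and
sublevel sets, an invariance claim, and separate arguments for stability and
attractivity.

In \S\ref{sec:main} we replace all of this by one inequality. On a compact
subset of $\Xi$, for a suitable level $\ell$, some $\kappa>0$ and all small gains,
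\begin{equation}\label{eq:idea}
V(y^+)\le\max\{\ell,\;V(y)-\kappa\alpha\}.
\end{equation}
A step that violates \eqref{eq:idea} must exceed both terms of the maximum. For
a limit $(y,s)$ of such steps, with $\alpha$ and $\kappa$ tending to zero, the
first term puts $y$ in the region where $\nabla V(y)^Ts>0$, while the second
gives $\nabla V(y)^Ts\le0$. There is thus no remainder to estimate, and points
near $\A$ need no separate treatment. The three regularity conditions serve only
to keep $s$ bounded. In \S\ref{sec:robust} we also reprove the remaining theorem
of \cite{K17}, on robustness.

The ingredients have precedents. Pseudogradients are studied in \cite{Polyak},
and the projection argument in our Lemma~\ref{lem:red} comes from
\cite[Lemma~4.1]{K17}. That a Lyapunov function decreases under small steps
until it is trapped below some level is a standard idea in numerical dynamics
and sampled-data control \cite{KL,NTK}. The related results in \cite{Teel,ST}
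start from an asymptotically stable system and discretize it. Compactness
arguments with vanishing gains are used for subgradient methods in
\cite{JL,BLMP}, and \cite{JL} contains a many-step estimate with a maximum like
that in \eqref{eq:idea}. Those papers pass from interpolated trajectories to
solutions of a differential inclusion. We take limits of single steps instead,
borrowing the device from the classical analysis of Armijo's rule
\cite[\S1.2]{Bertsekas}. None of the results just mentioned is assumed below.

\paragraph{Notation and Preliminaries}
The set $\A\subseteq\Xi$ is nonempty and compact, $d(y)$ is the Euclidean
distance from $y$ to $\A$, and $\bar B_r=\{y\in\R^n: d(y)\le r\}$. The function
$V:\R^n\to[0,\infty)$ is differentiable, vanishes exactly on $\A$, and is
\emph{radially unbounded}: $V(y)\to\infty$ as $d(y)\to\infty$. Its sublevel sets
are therefore compact. A \emph{trajectory} is a sequence $(y(t))_{t\ge0}$ in
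$\Xi$ that obeys \eqref{eq:it}, with any choice of $s$ at each step. The
stability notions are defined in the Appendix. We use two textbook facts about a
nonempty, closed, convex set $C$ \cite[Chs.~4 and 12]{BC}: the projection
$\mathbf{P}_C$ is $1$-Lipschitz, and $\frac12\|x-\mathbf{P}_Cx\|^2$ has gradient
$x-\mathbf{P}_Cx$.

\section{SPSP Search Directions}

\begin{defn}[{\cite[Definition 2.1]{K17}}]\label{def:spsp}
The map $\Psi$ is \emph{SPSP} with respect to $V$ on $\Xi$ if there are
$\epsilon,b\ge0$ with the following two properties. First,
$\nabla V(y)^Ts\ge-b$ for $y\in\Xi\cap\bar B_\epsilon$ and $s\in\Psi(y)$. Second,
each $\sigma>\epsilon$ admits a continuous $\phi_\sigma:\R^n\to\R$, radially
unbounded on $\Xi$, such that
\begin{equation}\label{eq:spsp}
\nabla V(y)^Ts\ge\phi_\sigma(y)>0
\qquad\text{for } y\in\Xi,\quad \epsilon\le d(y)\le\sigma,\quad s\in\Psi(y).
\end{equation}
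\end{defn}

\begin{rem}
We apply \eqref{eq:spsp} only where $d(y)>\epsilon$. Our proofs therefore cover
the case $\epsilon=0$, in which \eqref{eq:spsp} has to be read off $\A$ because
$\nabla V=0$ on $\A$. $\diamondsuit$
\end{rem}

\section{SPSP Implies SPAS}\label{sec:main}

Throughout this section we make the assumptions of
\cite[Theorems 4.1--4.3]{K17}. The map $\Psi$ is SPSP with respect to $V$ on
$\Xi$, one of the geometric conditions
\begin{itemize}
\item[(G1)] $\A$ is convex and $V=\frac12d^2$,
\item[(G2)] $\Xi=\R^n$ and $\nabla V$ is locally Lipschitz,
\end{itemize}
holds, and so does one of the regularity conditions
\begin{itemize}
\item[(R1)] there is $\beta>0$ with $\|s\|^2\le\beta\nabla V(y)^Ts$ for all
$y\in\Xi$ and $s\in\Psi(y)$,
\item[(R2)] $\Psi$ is bounded on each set $\Xi\cap\bar B_\sigma$,
\item[(R3)] $\Psi$ is single-valued and Lipschitz on each set
$\Xi\cap\bar B_\sigma$.
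\end{itemize}
The first lemma records all that we need from these five conditions.

\begin{lemma}[What the six cases share]\label{lem:red}
\leavevmode
\begin{itemize}
\item[(i)] $\nabla V$ is continuous, and $V(\PXi x)\le V(x)$ for all $x\in\R^n$.
\item[(ii)] $\Psi$ is bounded on compact subsets of $\Xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (G2), (i) is immediate. Under (G1), $\nabla V(x)=x-\Pa x$ is continuous,
and since $\PXi$ is $1$-Lipschitz and fixes $\Pa x$, we have
$d(\PXi x)\le\|\PXi x-\Pa x\|\le\|x-\Pa x\|=d(x)$. Under (R2) or (R3), (ii) is
immediate. Under (R1), the Cauchy--Schwarz inequality gives
$\|s\|\le\beta\|\nabla V(y)\|$, so (ii) follows from (i).
\end{proof}

The second lemma is \eqref{eq:idea}, with the level allowed to depend on $y$.

\begin{lemma}[The one-step inequality]\label{lem:step}
Let $K\subseteq\Xi$ be compact, and let $h:K\to\R$ be continuous with $h>V$ on
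$K\cap\bar B_\epsilon$. Then there is $\kappa>0$ such that
\begin{equation}\label{eq:step}
V(y^+)\le\max\{h(y),\;V(y)-\kappa\alpha\}
\qquad\text{for all }\alpha\in(0,\kappa],\ y\in K,\ s\in\Psi(y).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\kappa=1/k$ fails for every integer $k\ge1$. By
Lemma~\ref{lem:red}(i), there are $\alpha_k\in(0,1/k]$, $y_k\in K$ and
$s_k\in\Psi(y_k)$ with
\[
V(y_k-\alpha_ks_k)>h(y_k)
\qquad\text{and}\qquad
V(y_k-\alpha_ks_k)>V(y_k)-\alpha_k/k .
\]
By Lemma~\ref{lem:red}(ii), we may pass to a subsequence along which
$(y_k,s_k)\to(y,s)\in K\times\R^n$.

The first inequality gives $V(y)\ge h(y)$, so $d(y)>\epsilon$. Thus
\eqref{eq:spsp}, with $\sigma=d(y)+1$, applies to $(y_k,s_k)$ for large $k$. In
the limit, $\nabla V(y)^Ts\ge\phi_\sigma(y)>0$.

By the mean value theorem, the second inequality gives
$\nabla V(x_k)^Ts_k<1/k$ for some $x_k$ between $y_k$ and $y_k-\alpha_ks_k$.
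Since $x_k\to y$, we get $\nabla V(y)^Ts\le0$, a contradiction.
\end{proof}

\subsection{Iterating the Inequality}

Define
\[
\ell_*=\max\{V(y):y\in\Xi,\ d(y)\le\epsilon\},\qquad
\rho_*=\max\{d(y):y\in\Xi,\ V(y)\le\ell_*\}.
\]
Note that $\rho_*=0$ if $\epsilon=0$, and that $\rho_*\le\epsilon$ under (G1).

\begin{theorem}[{cf.\ \cite[Theorems 4.1--4.3]{K17}}]\label{thm:main}
Let $\Psi$ be SPSP with respect to $V$ on $\Xi$, and assume one of (G1), (G2)
and one of (R1)--(R3). Then $\A$ is SPAS for \eqref{eq:it}, with Lyapunov
function $V$. Specifically, for all $\rho>\rho_*$ and $\sigma>0$ there are
$\delta,\kappa,M>0$ such that every trajectory with gain $\alpha\in(0,\kappa]$
satisfies:
\begin{itemize}
\item[(a)] if $d(y(0))\le\delta$, then $d(y(t))<\rho$ for all $t\ge0$;
\item[(b)] if $d(y(0))\le\sigma$, then $d(y(t))<\rho$ for all
$t\ge M/(\kappa\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
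On the closed set $\{y\in\Xi:d(y)\ge\rho\}$ we have $V>\ell_*$, and $V$ attains
a minimum there unless the set is empty. Hence there is $\ell>\ell_*\ge0$ such
that
\begin{equation}\label{eq:level}
y\in\Xi,\quad V(y)\le\ell\quad\Longrightarrow\quad d(y)<\rho .
\end{equation}
Choose $\delta>0$ with $V\le\ell$ on $\bar B_\delta$, and $M\ge\ell$ with
$V\le M$ on $\bar B_\sigma$. Apply Lemma~\ref{lem:step} with
$K=\{y\in\Xi:V(y)\le M\}$ and $h\equiv\ell$. The right side of \eqref{eq:step}
is at most $M$, so a trajectory that starts in $K$ stays in $K$, and by
induction
\[
V(y(t))\le\max\{\ell,\;V(y(0))-\kappa\alpha t\}.
\]
In both (a) and (b), $y(0)\in K$ and this maximum equals $\ell$ for the stated
times. Now \eqref{eq:level} gives (a) and (b), so $\A$ is SPAS.

The words ``with Lyapunov function $V$'' refer to conditions P1--P3 of the
Appendix. Given $\sigma_o,\rho_o,b_o$ as there, apply Lemma~\ref{lem:step} with
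\[
K=\Xi\cap\bar B_{\sigma_o},\qquad
h=V+b_o-\frac{2b_o}{\rho_o}\max\{d-\epsilon,0\}.
\]
We have $h-V\le b_o$ everywhere, and $h-V\le-b_o$ where $d\ge\epsilon+\rho_o$.
So \eqref{eq:step} gives P1--P3 with $\epsilon_o=\epsilon$, $P_o=(0,\kappa]$ and
$W\equiv\min\{b_o,\kappa\alpha\}$.
\end{proof}

\begin{rem}[Scope]
The proof applies to any SPSP map for which (i) and (ii) of
Lemma~\ref{lem:red} hold. In particular, continuity of $\nabla V$ suffices in
(G2). On the other hand, it gives no formula for $\kappa$. Formulas for
admissible gains appear in the proofs in \cite{K17}, though not in the
statements. $\diamondsuit$
\end{rem}

\begin{rem}[The residual radius]
The statements in \cite{K17} do not specify a residual radius. The attractivity
argument in \cite[\S IV]{K19} takes it to be $\epsilon$, and shows that
trajectories \emph{enter} every larger ball. They need not remain there, so
$\rho_*$ cannot in general be replaced by $\epsilon$ in (b).

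For example, let $\Xi=\R^2$, $\A=\{0\}$ and $V(y)=\frac12(y_1^2+100y_2^2)$. Let
$\Psi(y)$ consist of all $s$ with $\|s\|\le3$, subject to $\nabla V(y)^Ts\ge1$
when $\|y\|\ge1$. This map is SPSP with $\epsilon=1$, $b=300$ and
$\phi_\sigma(y)=\|y\|/\sigma$. For any $\alpha\le1$, put
$N=\lceil1/\alpha\rceil$ and $\lambda=1/(N\alpha)\in[\frac12,1]$. Each edge
$p\to q$ of the triangle $(0,0)\to(0,1)\to(2,\frac12)\to(0,0)$ is traversed in
$N$ steps with $s=\lambda(p-q)$. These steps are admissible: those on the first
edge start at $\|y\|<1$, while $\nabla V(y)^Ts\ge21\lambda$ on the second edge
and $\nabla V(y)^Ts\ge2\lambda\|y\|$ on the third. The resulting periodic
trajectory has $\|y(t)\|>2$ infinitely often. $\diamondsuit$
\end{rem}

\section{Robustness of the SPSP Property}\label{sec:robust}

The robustness theorem can also be proved without the underestimation lemma.
None of the conditions (G1)--(R3) is assumed here.

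\begin{theorem}[{cf.\ \cite[Theorem 5.1]{K17}}]
Let $\nabla V$ be continuous, let $\Psi$ be SPSP with respect to $V$ on $\Xi$,
and fix $\hat\epsilon>\epsilon$. There are numbers $\theta_\sigma>0$, for
$\sigma>\hat\epsilon$, with the following property. Suppose that for each such
$\sigma$ the error $\eta:\R^n\to\R^n$ satisfies
\[
\|\eta(y)\|\le a_\sigma+r_\sigma d(y)\quad\text{on }\bar B_\sigma,
\qquad\text{where } a_\sigma,r_\sigma\ge0
\text{ and } a_\sigma+\sigma r_\sigma\le\theta_\sigma .
\]
Then $\Psi+\eta$ is SPSP with respect to $V$ on $\Xi$, with $\hat\epsilon$ in
place of $\epsilon$.
\end{theorem}

\begin{proof}
Choose $c_\sigma>0$ with $\phi_\sigma\ge2c_\sigma$ on the compact set
$D_\sigma=\{y\in\Xi:\hat\epsilon\le d(y)\le\sigma\}$, and $\theta_\sigma>0$ with
$\theta_\sigma\|\nabla V\|\le c_\sigma$ on $\bar B_\sigma$. Then
$|\nabla V^T\eta|\le c_\sigma$ on $\bar B_\sigma$. For $y\in D_\sigma$ and
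$s\in\Psi(y)$ it follows that
\[
\nabla V(y)^T(s+\eta(y))\ge c_\sigma\ge c_\sigma d(y)/\sigma>0,
\]
and $c_\sigma d/\sigma$ is continuous and radially unbounded. For
$y\in\Xi\cap\bar B_{\hat\epsilon}$ and $s\in\Psi(y)$, Definition~\ref{def:spsp}
gives $\nabla V(y)^Ts\ge-b$, so
$\nabla V(y)^T(s+\eta(y))\ge-b-c_{\hat\epsilon+1}$.
\end{proof}

\section{Conclusions}

Beyond the SPSP inequality, the stability theorem of \cite{K17} depends on three
facts: $\nabla V$ is continuous, projection does not increase $V$, and the
search directions are locally bounded. One compactness argument turns these
into \eqref{eq:step}, which yields practical stability, uniform attractivity in
$O(1/\alpha)$ steps, and the Lyapunov conditions.

\appendix
\section{The Stability Definitions}

We recall the notions of \cite[Appendix A]{K17}, specialized to \eqref{eq:it}.
A \emph{gain set} is a nonempty subset of $(0,\infty)$.

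The set $\A$ is \emph{practically stable} if there is $\check\rho>0$ such that
every $\rho>\check\rho$ admits $\delta>0$ and a gain set $P$ with the following
property. All trajectories with $\alpha\in P$ and $d(y(0))\le\delta$ stay in
$\bar B_\rho$.

It is \emph{semiglobally, practically attractive} if there is $\check\rho>0$
such that every pair $\sigma>\rho>\check\rho$ admits a gain set $P$ with the
following property. For each $\alpha\in P$ and $\gamma>0$ there is $T$ such that
all trajectories with $d(y(0))\le\sigma$ lie in $\bar B_{\rho+\gamma}$ for
$t\ge T$.

It is \emph{SPAS} if it has both properties. Parts (a) and (b) of
Theorem~\ref{thm:main} give them with $P=(0,\kappa]$ and any positive
$\check\rho\ge\rho_*$.

Finally, $V$ is a \emph{Lyapunov function} in the sense of
\cite[Theorem A.1]{K17} if there is $\epsilon_o\ge0$ for which the following
holds. Given $\rho_o,b_o>0$ and $\sigma_o>\epsilon_o+\rho_o$, there are a gain
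set $P_o$ and a continuous function $W$ such that, for $\alpha\in P_o$,
$y\in\Xi$ and $s\in\Psi(y)$:
\begin{itemize}
\item[P1.] $W(y)>0$ if $\epsilon_o+\rho_o\le d(y)\le\sigma_o$;
\item[P2.] $V(y^+)-V(y)\le-W(y)$ if $\epsilon_o+\rho_o\le d(y)\le\sigma_o$;
\item[P3.] $V(y^+)-V(y)\le b_o$ if $d(y)\le\epsilon_o+\rho_o$.
\end{itemize}
The function $W$ may depend on $\alpha$, as it does in all three proofs in
\cite{K17}.

\paragraph{Initial points}
Trajectories start in $\Xi$, as in the proof in \cite[\S IV]{K19}, because the
hypotheses say nothing about $\Psi$ elsewhere. If $\Psi$ is defined and bounded
on all of $\bar B_\sigma$, then for $\alpha\le1$ the first step sends
$\bar B_\sigma$ into a fixed bounded subset of $\Xi$. In that case
Theorem~\ref{thm:main}(b), applied with a larger $\sigma$, gives uniform
attractivity from infeasible initial points as well.

\begin{thebibliography}{99}

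\bibitem{K17} K.~Kvaternik, A semiglobal, practical, strict pseudogradient
property for iterative methods, arXiv:1703.04507 (2017).

\bibitem{K19} K.~Kvaternik, A characterization of semiglobal, practical,
asymptotic stability for gain-parametrized systems, arXiv:1905.08163 (2019).

\bibitem{Polyak} B.~T.~Polyak, Introduction to Optimization, Optimization
Software, 1987.

\bibitem{KL} P.~E.~Kloeden, J.~Lorenz, Stable attracting sets in dynamical
systems and in their one-step discretizations, SIAM J. Numer. Anal. 23 (1986)
986--995.

\bibitem{NTK} D.~Ne\v{s}i\'c, A.~R.~Teel, P.~V.~Kokotovi\'c, Sufficient
conditions for stabilization of sampled-data nonlinear systems via
discrete-time approximations, Systems Control Lett. 38 (1999) 259--270.

\bibitem{Teel} A.~R.~Teel, Lyapunov methods in nonsmooth optimization, Part I:
Quasi-Newton algorithms for Lipschitz, regular functions, in: Proc. IEEE
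Conference on Decision and Control, 2000.

\bibitem{ST} R.~G.~Sanfelice, A.~R.~Teel, Dynamical properties of hybrid systems
simulators, Automatica 46 (2010) 239--248.

\bibitem{JL} C.~Josz, L.~Lai, Lyapunov stability of the subgradient method with
constant step size, arXiv:2211.14850 (2022).

\bibitem{BLMP} J.~Bolte, T.~Le, \'E.~Moulines, E.~Pauwels, Inexact subgradient
methods for semialgebraic functions, arXiv:2404.19517 (2024).

\bibitem{Bertsekas} D.~P.~Bertsekas, Nonlinear Programming, 2nd ed., Athena
Scientific, 1999.

\bibitem{BC} H.~H.~Bauschke, P.~L.~Combettes, Convex Analysis and Monotone
Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\end{thebibliography}
\end{document}
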